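# Convolution relations of the Matsumoto–Yor type

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convolution relations of the generalized inverse Gaussian and Kummer distributions share one feature: a fixed independent noise $Y$ is added to a variable $X$ from an exponential family, and the laws of $X+Y$ again form an exponential family. We find all such relations when the noise is bounded below and non-constant, and the family has one parameter, smooth positive densities on $(0,\infty)$, and a non-periodic natural statistic $f$ without critical points near $0$. No regularity is required of the noise. Apart from three classical inverse Gaussian relations, this assumption on the law of the sum forces $X+Y$ and $f(X)-f(X+Y)$ to be independent. Then either $Y$ is exponential or $f$ belongs to one of six explicit classes. For two-parameter families with non-oscillating statistics, and a noise whose support begins with an interval, the laws of $X+Y$ lie in no exponential family of finite order.

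## 1. Introduction

The generalized inverse Gaussian (GIG), gamma and type 2 Kummer distributions are the following laws on $(0,\infty)$:
$$\mathrm{GIG}(\mu,a,b)(dx)\propto x^{\mu-1}e^{-(a^2/x+b^2x)/2}dx,\qquad \gamma(b,c)(dx)\propto x^{b-1}e^{-cx}dx,$$
$$K^{(2)}(a,b,c)(dx)\propto x^{a-1}(1+x)^{-a-b}e^{-cx}dx .$$

**(1)** They satisfy three kinds of convolution relations.

**(a)** The first is due to Barndorff-Nielsen and Halgreen [1]:
$$\mathrm{GIG}(-\mu,a,b)*\gamma(\mu,b^2/2)=\mathrm{GIG}(\mu,a,b).\tag{1.1}$$

**(b)** The second was found by Koudou and Vallois [9]:
$$K^{(2)}(a,b,c)*\gamma(b,c)=K^{(2)}(a+b,-b,c).\tag{1.2}$$

**(c)** The third is classical (see, e.g., [2]):
$$\mathrm{GIG}(-\tfrac12,a,b)*\mathrm{GIG}(\pm\tfrac12,a',b)=\mathrm{GIG}(\pm\tfrac12,a+a',b).\tag{1.3}$$

**(2)** Relations (1.1) and (1.2) come from an independence property. If $X$ and $Y$ are the two summands, then
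$$X+Y\quad\text{and}\quad V:=f(X)-f(X+Y)\quad\text{are independent}.\tag{1.4}$$
For (1.1), $f(x)=1/x$, and this is the Matsumoto–Yor property [12, 10]. For (1.2), $f(x)=\log(1+1/x)$.

Koudou and Vallois [9] call a decreasing bijection of $(0,\infty)$ an *LWMY function* when (1.4) holds for some independent positive $X$ and $Y$. They obtain four classes, assuming that the densities are smooth and that $1/f'$ is a power series. For these given functions, the assumptions on the laws were later weakened [8] and removed [13, 7]. Gyotoku [5, Example 15] observed that a general $f$ satisfies (1.4) when $Y$ is exponential and the law of $X$ is suitably chosen. The converse results in these works start from the independence (1.4), or from regression versions of it.

Here we start from the convolution relations. In each of (1.1)–(1.3), the parameter $a$ is absent from the second factor. As $a$ varies, the first factor runs through a one-parameter exponential family, and so does the right-hand side. In statistical terms, a sample still has a one-dimensional sufficient statistic after each observation has been perturbed by a positive error. This suggests a question.

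> *Which exponential families on $(0,\infty)$ are turned into exponential families by the addition of a fixed independent positive noise? Does such a relation have to come from (1.4)?*

Property (1.4) is sufficient. Indeed, multiplying the density of $X$ by $e^{-\lambda f}$ multiplies that of $X+Y$ by
$$E[e^{-\lambda f(X)}\mid X+Y=s]=e^{-\lambda f(s)}Ee^{-\lambda V}.$$
The natural parameter is then unchanged. In (1.3), however, $a^2$ becomes $(a+a')^2$. The main difficulty is to control such non-linear changes of parameter.

We answer the question for an arbitrary non-constant noise bounded below, when the family is smooth and its statistic is non-periodic and has no critical point near $0$ (Theorem 2.2). Under these assumptions, (1.3) is the only relation that does not come from (1.4). The relations in our list are individually known; the new result is that there are no others. We also show that, under a non-oscillation assumption and an assumption on the support of the noise, there is no such relation with two parameters (Theorem 2.6).

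A related problem arises in filtering, where Runggaldier and Spizzichino [14] use Laplace transforms to give sufficient conditions for conditional laws to stay in a finite-dimensional family. We know of no earlier solution of the classification problem above. Our main tool is an asymptotic form of the identity of Stam and Blachman (see [4]), which expresses the score of a sum as the conditional expectation of the score of one term.

Section 2 contains the statements. Section 3 derives the equation on which the classification rests. Theorems 2.2 and 2.6 are proved in Sections 4 and 5. One technical proof is given in the Appendix.

## 2. Main results

Let $p>0$ and $f$ be $C^\infty$ functions on $(0,\infty)$. Let $\Lambda$ be a non-empty open interval such that $pe^{-\lambda f}$ is integrable for $\lambda\in\Lambda$, and consider the probability measures
$$P_\lambda(dx)\propto p(x)e^{-\lambda f(x)}dx,\qquad \lambda\in\Lambda .$$
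We assume that
$$f' \text{ has no zero in some interval }(0,\varepsilon),\text{ and } f \text{ is not periodic}.\tag{2.1}$$
Global monotonicity of $f$ is not assumed.

**Definition 2.1.** (1) A *noise* is a non-Dirac probability measure $\nu$ on $[0,\infty)$ whose support contains $0$. Any non-Dirac law bounded below is a translate of a noise.

(2) A family of laws is *exponential of order at most $n$* if there are a $\sigma$-finite measure and real measurable functions $g_1,\dots,g_n$ such that each member has a density $\exp(c_0+c_1g_1+\dots+c_ng_n)$ with respect to this measure.

(3) The noise $\nu$ *preserves* $(P_\lambda)$ if $(P_\lambda*\nu)_{\lambda\in\Lambda}$ is exponential of order at most one.

For $\kappa>0$, put
$$\theta_\kappa(x)=\frac{\kappa}{e^{\kappa x}-1},\qquad \operatorname{sh}_\kappa(x)=\frac2\kappa\sinh\frac{\kappa x}{2},$$
and let $\theta_0(x)=1/x$ and $\operatorname{sh}_0(x)=x$.

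**Theorem 2.2.** *Assume (2.1). A noise $\nu$ preserves $(P_\lambda)$ if and only if, after affine changes of $f$ and $\lambda$, one of the following holds.*

*(1) We have $f'<0$ on $(0,\infty)$ and $f(0_+)=\infty$, and*
$$P_\lambda(dx)\propto|f'(x)|\,e^{-\lambda f(x)-cx}dx,\qquad \nu=\gamma(1,c).$$

*(2) We have $f=\theta_\kappa$ or $f=\log(\theta_\kappa+d)$ with $\kappa,d\ge0$, and, for some $b>0$,*
$$P_\lambda(dx)\propto|f'(x)|^{(1+b)/2}e^{-\lambda f(x)-cx}dx,\qquad \nu(dy)\propto \operatorname{sh}_\kappa(y)^{b-1}e^{-cy}dy .$$

*(3) We have $f(x)=1/x$, and, for some $a>0$ and some $\mu,\mu'\in\{-\frac12,\frac12\}$ not both equal to $\frac12$,*
$$P_\lambda(dx)\propto x^{\mu-1}e^{-\lambda/x-cx}dx,\qquad \nu(dy)\propto y^{\mu'-1}e^{-a/y-cy}dy .$$

*The constant $c$ and the interval $\Lambda$ are restricted only by the finiteness of these measures. In case (2), and in case (1) with $b=1$,*
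$$(P_\lambda*\nu)(ds)\propto|f'(s)|^{(1-b)/2}e^{-\lambda f(s)-cs}ds .\tag{2.2}$$
*In case (3),*
$$(P_\lambda*\nu)(ds)\propto s^{\mu+\mu'-1/2}e^{-(\sqrt\lambda+\sqrt a)^2/s-cs}ds .\tag{2.3}$$

**Remark 2.3.** (1) Case (2) consists of six classes. Four of them are the classes $\mathcal F_1,\dots,\mathcal F_4$ of [9], represented by $\theta_0$, $\theta_1$, $\log(\theta_0+1)$ and $\log(\theta_1+d)$ with $d>0$. The fifth is $\log\theta_0=-\log x$, which gives Lukacs' property of gamma laws [11]. The sixth is $\log\theta_1$, which gives the product formula for beta variables.

(2) Case (1) is the construction of [5]. It has to be excluded from Theorem 2.2 of [9], whose proof divides by the second derivative of the log density of $Y$.

### 2.1. Two consequences

**Corollary 2.4.** *Assume (2.1), and let the noise $\nu$ preserve $(P_\lambda)$. Let $X\sim P_\lambda$ and $Y\sim\nu$ be independent. Then (1.4) holds if and only if we are not in case (3).*

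**Proof.** Independence in cases (1) and (2) is checked in Section 4.1. In case (3), (2.3) gives
$$E[e^{-tV}\mid X+Y=s]=C(t)\exp\{-2\sqrt a(\sqrt{\lambda+t}-\sqrt\lambda)/s\},$$
which depends on $s$. ∎

**Corollary 2.5.** *Assume (2.1), and let $\nu$ be a noise. Every $P_\lambda*\nu$ has a density proportional to $pe^{-\lambda'f}$, for some $\lambda'$ depending on $\lambda$, exactly in the following two situations:*

- *the $P_\lambda$ and $\nu$ are gamma laws with a common scale;*
- *case (3) holds with $\mu'=-\frac12$.*

**Proof.** In cases (1) and (2), the condition and (2.2) say that $\log|f'|$ is an affine function of $f$. Since $f(0_+)=\infty$, this means that $f$ is an affine function of $\log x$. Then $P_\lambda$ and $P_\lambda*\nu$ are gamma laws with the same $c$, and so is $\nu$. In case (3), use (2.3). ∎

### 2.2. Families with several parameters

In (1.1)–(1.3), only one parameter varies once the noise is fixed. The next theorem explains why.

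**Theorem 2.6.** *Let $p>0$, $T_1$ and $T_2$ be continuous on $(0,\infty)$. Suppose that each non-trivial linear combination of $1,T_1,T_2$ has no zero in some interval $(0,\varepsilon)$. Let*
$$P_\lambda(dx)\propto p(x)e^{-\lambda_1T_1(x)-\lambda_2T_2(x)}dx$$
*be probability measures for $\lambda$ in a non-empty open set $\Lambda\subset\mathbb R^2$. If the support of the noise $\nu$ contains an interval $[0,\varepsilon_0]$ with $\varepsilon_0>0$, then $(P_\lambda*\nu)$ is not exponential of any finite order.*

This applies to every two-parameter exponential subfamily of the GIG or Kummer laws.

**Remark 2.7.** The lower bound on the noise is needed in Theorem 2.2. Let $Z>1$ have density proportional to $z^{-b}(z-1)^{-3/2}e^{-\lambda/(z-1)-cz}$, and let $Z'\sim\gamma(b,1)$ be independent of $Z$. By (4.2) below, $Z'/Z$ has density proportional to $t^{b-1}e^{-t-2\sqrt{\lambda(t+c)}}$. Thus adding $Y=-\log Z'$ to $X=\log Z>0$ again gives an exponential family.

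Non-periodicity is also needed, since a noise carried by the periods of $f$ preserves $(P_\lambda)$ for every $p$.

## 3. The equation satisfied by a preserved family

In this section, (2.1) holds and $\nu$ preserves $(P_\lambda)$. After affine changes, we may assume that $0\in\Lambda$, that $p$ is the density of $P_0$, and that $f'<0$ near $0$. Let $X\sim P_0$ and $Y\sim\nu$ be independent, and put $S=X+Y$ and $V=f(X)-f(S)$.

Let $(0,s_0)$ be the largest interval with left end $0$ on which $f'<0$. Thus $f'(s_0)=0$ if $s_0<\infty$. Put $I=f((0,s_0))$, and let $\xi:I\to(0,s_0)$ be the inverse of $f$. Define
$$r_\lambda(s)=\int_{[0,s)}p(s-y)e^{-\lambda f(s-y)}\nu(dy),\qquad r=r_0 .$$
Then $r_\lambda>0$ is proportional to the density of $P_\lambda*\nu$. Given $S=s$, the law of $Y$ is $r(s)^{-1}p(s-y)\mathbf 1_{y<s}\,\nu(dy)$.

**Lemma 3.1.** *There are a set $D\subset(0,\infty)$ of full Lebesgue measure and real-analytic functions $\varphi,\Phi$ on $(\inf\Lambda,\infty)$, vanishing at $0$ and $o(\lambda)$ at infinity, such that*
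$$E[e^{-\lambda V}\mid S=s]=e^{-\varphi(\lambda)-u\Phi(\lambda)},\qquad s\in D\cap(0,s_0),\quad u=f(s).\tag{3.1}$$
*Moreover, $\nu((0,s_0))>0$, $f(0_+)=\infty$, and $\Phi$ is non-decreasing and concave.*

**Proof.** By assumption, there are functions $g,\varphi,\psi$ and a set $D$ of full measure such that
$$\log\frac{r_\lambda(s)}{r(s)}=\log E[e^{-\lambda f(X)}\mid S=s]=-\varphi(\lambda)-\psi(\lambda)g(s)\tag{3.2}$$
for $s\in D$ and rational $\lambda\in\Lambda$. Since $f$ is bounded below on $(0,s]$, the left side is analytic on $(\inf\Lambda,\infty)$. Divided by $-\lambda$, it tends to the conditional essential infimum of $f(X)$ as $\lambda\to\infty$. For $s<s_0$, this limit is $f(s)$.

In particular, $g$ is not constant on $D$. Solving (3.2) at two points where $g$ differs, we extend $\varphi$ and $\psi$ analytically, and (3.2) then holds for all $\lambda>\inf\Lambda$. The ratios $\varphi/\lambda$ and $\psi/\lambda$ have finite limits $\varphi_\infty$ and $\psi_\infty$, and $f=\varphi_\infty+\psi_\infty g$ on $D\cap(0,s_0)$. After an affine change of $g$, we have $\varphi_\infty=0$ and $\psi_\infty=1$. This gives (3.1) with $\Phi=\psi-\lambda$.

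Suppose that $\nu((0,s_0))=0$. Then $\nu(\{0\})>0$, and $V=0$ on $\{S<s_0\}$, so that $\varphi=\Phi=0$. By (3.2), $f(X)=g(X+Y)$ almost surely. Hence $f=g(\cdot+y)$ almost everywhere, both for $y=0$ and for some $y>0$. So $f$ is periodic, contrary to (2.1).

The set $I_0=f(D\cap(0,s_0))$ is dense in $I$. By the continuity theorem, for every $u\in I$ the right side of (3.1) is the Laplace transform $\hat\rho_u$ of a law $\rho_u$ on $[0,\infty)$.

Suppose that $u_1=f(0_+)$ is finite. Then $\rho_u$ is carried by $[0,u_1-u]$, so $\varphi+u_1\Phi=0$ and $\hat\rho_u=e^{(u_1-u)\Phi}$. Thus $\rho_u$ is infinitely divisible with bounded support, hence Dirac. This is false for $u=f(s)\in I_0$ with $\nu((0,s))>0$.

Finally, $\varphi+u\Phi$ is non-decreasing and concave for all $u\in I_0$. Divide by $u$ and let $u\to\infty$. ∎

We shall use Titchmarsh's theorem [6, Theorem 4.3.3] in the following form: for non-zero complex Radon measures on $[0,\infty)$, the minimum of the support of a convolution is the sum of the minima of the supports.

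**Lemma 3.2.** *The functions $\varphi$ and $\Phi$ extend holomorphically to $\operatorname{Re}\lambda>0$. There, $\operatorname{Re}(\varphi+u\Phi)\ge0$ for $u\in I$, and hence $\operatorname{Re}\Phi\ge0$.*

**Proof.** As $|\hat\rho_u|\le1$, it suffices to show that $\hat\rho_u$ has no zero in this half-plane. The meromorphic function $\hat\rho_u'/\hat\rho_u$ is affine in $u$. Its residue at a point $z$ is therefore affine in $u$ and integer-valued, hence constant. So a zero $z$ would be common to all the $\hat\rho_u$. We would have $(pe^{-zf})*\nu=0$ on $(0,s_0)$, contrary to Titchmarsh's theorem. ∎

Let $P_{\lambda,u}$ be the law proportional to $e^{-\lambda v}\rho_u(dv)$, and let $m_n=m_n(\lambda,u)$ be its $n$th moment. Its cumulants are $(-1)^{n-1}(\varphi^{(n)}+u\Phi^{(n)})$. Hence $m_n$ is a polynomial in $u$ of degree at most $n$, and
$$m_1=\varphi'+u\Phi',\qquad m_2=m_1^2-\partial_\lambda m_1 .\tag{3.3}$$
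Markov's inequality gives, uniformly in $v>0$ and locally uniformly in $u$,
$$P_{\lambda,u}(V>v)\le e^{-\lambda v/2}\hat\rho_u(\lambda/2)/\hat\rho_u(\lambda)=e^{-\lambda v/2+o(\lambda)} .\tag{3.4}$$

On $I$, define
$$G=-f'\circ\xi>0,\qquad A=(p'/p)\circ\xi,\qquad \Delta=(r'/r-p'/p)\circ\xi .$$
The last definition is justified by the next theorem, which is proved in the Appendix.

**Theorem 3.3.** *On $D\cap(0,s_0)$, $r$ coincides with a positive $C^1$ function on $(0,s_0)$. For each $u\in I_0$ there is $\eta>0$ such that, for every $N\ge1$, as $\lambda\to\infty$,*
$$\sum_{n=1}^N\frac{m_n}{n!}\bigl(\lambda G^{(n)}(u)+A^{(n)}(u)\bigr)=\Phi(\lambda)G(u)+\Delta(u)+O(\lambda m_{N+1}+e^{-\eta\lambda}).\tag{3.5}$$

By (3.4), $m_1\to0$, and $m_2\le\epsilon m_1+o(1/\lambda)$ for every $\epsilon>0$. So the case $N=1$ gives
$$\lambda m_1\,\bigl(G'(u)+o(1)\bigr)=\Phi(\lambda)G(u)+\Delta(u)+o(1),\qquad u\in I_0.\tag{3.6}$$
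Note also that
$$\xi(u)=\int_u^\infty\frac{dw}{G(w)}<\infty .\tag{3.7}$$
Thus $G$ is unbounded at infinity, and $G'\neq0$ at two points of $I_0$. Since $m_1$ is affine in $u$, convergence of $\lambda m_1$ or of $\lambda m_1/\Phi$ at these two points implies convergence for all $u$.

## 4. Proof of Theorem 2.2

### 4.1. The listed families are preserved

One checks directly that
$$\theta_\kappa(x)-\theta_\kappa(s)=\operatorname{sh}_\kappa(s-x)\sqrt{\theta_\kappa'(x)\theta_\kappa'(s)}.$$
It follows that
$$\operatorname{sh}_k\bigl(f(x)-f(s)\bigr)=\operatorname{sh}_\kappa(s-x)\sqrt{f'(x)f'(s)},$$
with $k=0$ for $f=\theta_\kappa$ and $k=1$ for $f=\log(\theta_\kappa+d)$. For $0<x<s$ and $v=f(x)-f(s)$, we get
$$|f'(x)|^{\frac{1+b}2}e^{-\lambda f(x)}\operatorname{sh}_\kappa(s-x)^{b-1}\,dx\,ds=|f'(s)|^{\frac{1-b}2}e^{-\lambda f(s)}\,\operatorname{sh}_k(v)^{b-1}e^{-\lambda v}\,dv\,ds.\tag{4.1}$$
For $b=1$, this holds for every $f$ as in case (1). The pair $(s,v)$ ranges over $(0,\infty)^2$. Multiplying by $e^{-cs}$ gives (1.4) and (2.2).

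Relation (2.3) follows from the classical formula
$$\int_0^\infty x^{\mu-1}e^{-\lambda/x-tx}dx=\sqrt\pi\,\lambda^{(2\mu-1)/4}\,t^{-(2\mu+1)/4}e^{-2\sqrt{\lambda t}},\qquad\mu=\pm\tfrac12 .\tag{4.2}$$

For the converse, we return to the setting of Section 3. We show that a bounded $\Phi$ vanishes, that $\Phi=0$ gives cases (1) and (2), and that an unbounded $\Phi$ gives case (3). The letter $C$ denotes positive constants that may change from line to line.

### 4.2. The case where $\Phi$ is bounded

Throughout this subsection, $\Phi(\infty)<\infty$. Put $\Psi=\Phi(\infty)-\Phi\ge0$ and $F_\nu(y)=\nu([0,y])$.

**Lemma 4.1.** *There is $b>0$ such that $\lambda^nm_n\to b(b+1)\cdots(b+n-1)$ for all $n$ and all $u\in I$, and*
$$r=C\,p\,|f'|^{-b}e^{\Phi(\infty)f}\quad\text{a.e. on }(0,s_0).\tag{4.3}$$
*For $u\in I_0$, we have $F_\nu(y)\sim C\hat\rho_u(1/y)$ as $y\to0$. In particular, $F_\nu$ is regularly varying at $0$ with index $b$.*

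**Proof.** By (3.6), $\lambda\varphi'$ and $\lambda\Phi'$ converge. The second limit is $0$ because $\Phi$ is bounded. Call the first one $b\geq0$. Then
$$bG'=\Phi(\infty)G+\Delta .\tag{4.4}$$
Since $\Delta=-G\,\frac{d}{du}\log((r/p)\circ\xi)$, integration gives (4.3).

The ratio $P(S\le s)/P(X\le s)$ lies between $\nu(\{0\})$ and $F_\nu(s)$. If $b=0$, letting $s\to0$ shows that $\Phi(\infty)=0$ and $C=\nu(\{0\})$ in (4.3). Then $P(S<s_0,Y>0)=0$, contrary to Lemma 3.1. So $b>0$.

From $\lambda m_1\to b$ we get $\hat\rho_u(t\lambda)/\hat\rho_u(\lambda)\to t^{-b}$ for all $t>0$. So the moment generating function of $\lambda V$ under $P_{\lambda,u}$ converges near $0$ to that of $\gamma(b,1)$, and the moments converge.

Karamata's Tauberian theorem [3, Theorem 1.7.1′] gives $\rho_u([0,v])\sim\hat\rho_u(1/v)/\Gamma(1+b)$ as $v\to0$. For $u=f(s)\in I_0$, we also have
$$\rho_u([0,f(s-y)-f(s)])\sim p(s)F_\nu(y)/r(s),\qquad f(s-y)-f(s)\sim G(u)y .$$
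The last assertion follows. ∎

**Lemma 4.2.** *Suppose that $\Phi=0$, or that $G,G',uG'$ are linearly independent on $I$.*

*(1) There are constants $\ell_0$, $c$ and $\ell_1\ge0$, with $\ell_1=0$ if $\Phi=0$, such that*
$$p(x)=C|f'(x)|^{(1+b)/2}\exp\Bigl(\frac{\ell_1}{2b}f(x)^2+\frac{\ell_0}bf(x)-cx\Bigr),\qquad 0<x<s_0.\tag{4.5}$$

*(2) If $b\ne1$, there is a polynomial $\omega$, constant if $\Phi=0$, such that*
$$G'''=4\omega G'+2\omega'G .\tag{4.6}$$
*Moreover, for large $u$, $\omega\ge0$ and $G$ is increasing.*

**Proof.** Equations (3.5) with $N=3$ and (4.4) give, on $I_0$,
$$(\lambda\varphi'-b)G'-\lambda\Psi'\,uG'+\Psi G=-\frac{\lambda m_2}2G''-m_1A'-\frac{\lambda m_3}6G'''-\frac{m_2}2A''+O(\lambda^{-3}).\tag{4.7}$$
By the hypothesis, the coefficients on the left are fixed linear combinations of the values of the left side at finitely many points of $I_0$.

(1) Multiplied by $\lambda$, the right side converges. Hence so do $\lambda(\lambda\varphi'-b)$, $\lambda\Psi$ and $-\lambda^2\Psi'$. Call the first two limits $\ell_0$ and $\ell_1\geq 0$. By integration, the third limit is also $\ell_1$. With $\ell(u)=\ell_0+\ell_1u$, we obtain
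$$(\ell G)'=-\tfrac12b(b+1)G''-bA'.$$
Therefore
$$A=-\frac{b+1}2G'-\frac{\ell G}b-c\tag{4.8}$$
for some $c$. Since $A=-G\,\frac d{du}\log(p\circ\xi)$, this gives (4.5).

(2) The next order involves the derivative of an asymptotic relation, so we use weak limits. Write $h(\lambda)\rightsquigarrow L$ if $h(t\,\cdot)$ tends to the constant $L$ in the sense of distributions on $(0,\infty)$ as $t\to\infty$. Ordinary convergence implies this, and $h\rightsquigarrow L$ implies $\lambda h'\rightsquigarrow0$.

We know that $\lambda^2m_1-b\lambda\to\ell(u)$. By (3.3),
$$\lambda^3m_2-b(b+1)\lambda\rightsquigarrow2(b+1)\ell(u).$$
Multiply (4.7) by $\lambda^2$ and subtract $\lambda(\ell G)'$. The right side has the weak limit
$$-(b+1)\ell G''-\ell A'-\frac{b(b+1)(b+2)}6G'''-\frac{b(b+1)}2A'' .$$
By (4.8), this equals
$$\frac{b(b^2-1)}{12}G'''+\frac{\ell^2G'+\ell\ell_1G}{b}+(b+1)\ell_1G' .$$
So the coefficients on the left have weak limits. The coefficient of $G$ is $h=\lambda^2\Psi-\ell_1\lambda$, and that of $uG'$ is $2h-\lambda h'$. Their weak limits are therefore $\ell_2$ and $2\ell_2$ for some $\ell_2$, which is $0$ if $\Phi=0$. We conclude that
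$$\frac{b(b^2-1)}{12}G'''=\Omega G'+\tfrac12\Omega'G,\qquad \Omega(u)=\text{const}+2\ell_2u-\ell(u)^2/b .$$
For $b\neq1$, this is (4.6).

By (4.6), $2GG''-G'^2-4\omega G^2$ is a constant $4K$. Thus $z=\sqrt G$ satisfies $z''=\omega z+Kz^{-3}$. Let $\chi$ solve $\chi''=-K\chi$ with $\chi(0)=1$. Since $\xi'=-z^{-2}$, the function $y=z\cdot(\chi\circ\xi)$ solves $y''=\omega y$. It is positive for large $u$ because $\xi(u)\to0$. By Sturm's comparison theorem, $\omega$ cannot be eventually below a negative constant. So either $\omega=0$, or $\omega\ge\epsilon>0$ eventually.

In the first case, $G$ is a positive unbounded polynomial, hence eventually increasing. In the second, since $z$ is unbounded, there is a large $u$ with $z'(u)>0$ and $\epsilon z(u)^4>|K|$. From that point on, $z$ is convex and increasing. ∎

**Lemma 4.3.** *If $G$ is increasing for large $u$, then $\Phi=0$.*

**Proof.** Otherwise $M=1+\Phi'(0)>1$. By (3.1), given $S=\xi(w)$ with $w\in I_0$, the variable $f(X)$ has mean $Mw+O(1)$ and variance $O(w)$. Thus $f(X)/w\to M$ in conditional probability as $w\to\infty$.

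Fix $t>1$ with $t^3<M$. For large $u$, consider the intervals
$$B_1=\xi([u,tu)),\qquad B_2=\xi([t^2u,t^3u)),$$
$$J=\xi([t^3u,Mt^4u]),\qquad J'=\xi([t^3u,Mt^{3/2}u]).$$
As $u\to\infty$, we have $P(X\in J\mid S\in B_i)\to1$ for $i=1,2$, and
$$P(X\in J'\mid S\in B_1)\to1,\qquad P(X\in J'\mid S\in B_2)\to0 .\tag{4.9}$$

On the other hand, $\xi$ is convex for large $u$. So for $x\in J$ we can write $B_i-x=(z|B_i|,(z+1)|B_i|]$ with $0\le z\le C$, where $C$ does not depend on $u$ or $x$. By Lemma 4.1, uniformly in $x\in J$,
$$\frac{P(S\in B_i\mid X=x)}{F_\nu(|B_i|)}=(z+1)^b-z^b+o(1).$$
The right side is bounded away from $0$ and $\infty$. Hence both probabilities $P(X\in J'\mid S\in B_i,X\in J)$ are within a constant factor of $P(X\in J'\mid X\in J)$. This contradicts (4.9). ∎

**Proposition 4.4.** *If $\Phi$ is bounded, then $\Phi=0$.*

**Proof.** Suppose first that $G,G',uG'$ are linearly dependent. Since $G'\not\equiv0$, we have $G=(c_1+c_2u)G'$ for some constants. Then $G'$ never vanishes, so the unbounded function $G$ is increasing, and Lemma 4.3 applies. If the three functions are independent and $b\ne1$, Lemmas 4.2 and 4.3 apply.

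It remains to exclude the case where they are independent, $b=1$ and $\Phi(\infty)>0$. Integrability of (4.5) at $0$ forces $\ell_1=0$ and $\lambda_0:=-\ell_0>0$. Hence $P(X\le s)\le Ce^{-\lambda_0f(s)}$ for small $s$. By (4.3), $r(s)=Ce^{-\lambda_1f(s)-cs}$, where $\lambda_1=\lambda_0-\Phi(\infty)<\lambda_0$.

The proof of Lemma 4.2 gives $m_1=1/\lambda+O(\lambda^{-2})$. So $\hat\rho_u(\lambda)=O(1/\lambda)$ and $F_\nu(y)=O(y)$. The inequality $P(S\le s)\le F_\nu(s)P(X\le s)$ now yields, for small $s$,
$$H(s):=\int_0^se^{-\lambda_1f(x)}dx\le Cs\,e^{-\lambda_0f(s)} .$$
In particular, $H(s)=o(s)$, which requires $\lambda_1>0$. With $\vartheta=\lambda_1/\lambda_0\in(0,1)$, the last inequality reads $H'\ge(H/Cs)^\vartheta$. Integration gives $H^{1-\vartheta}\ge C^{-\vartheta}s^{1-\vartheta}$, which contradicts $H(s)=o(s)$. ∎

### 4.3. The case $\Phi=0$

By (4.5) and (4.3), on $(0,s_0)$,
$$p\propto|f'|^{(1+b)/2}e^{-\lambda_0f-cx},\qquad r\propto|f'|^{(1-b)/2}e^{-\lambda_0f-cx}$$
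for some $\lambda_0$. If $s_0$ were finite, we would have $p(s_0)=0$. So $s_0=\infty$.

Suppose that $b\ne1$. By Lemma 4.2, $G'''=k^2G'$ for some $k\ge0$. Rescaling $f$, we may take $k\in\{0,1\}$. Put $w=f$ if $k=0$, and $w=e^f$ if $k=1$. In both cases, $-w'=Q(w)>0$ for a polynomial $Q$ of degree at most two.

Since $w(0_+)=\infty$, the degree of $Q$ is two and its leading coefficient $c_1$ is positive. Since $w$ is defined on all of $(0,\infty)$, $Q$ has a real root. Let $w_0$ be the largest one. Then $\theta=c_1(w-w_0)$ solves $-\theta'=\theta^2+\kappa\theta$ for some $\kappa\ge0$, and $\theta(0_+)=\infty$. Hence $\theta=\theta_\kappa$. If $k=1$, then $w_0=w(\infty)\ge0$. So, up to an affine change, $f$ is as in case (2).

For every $b$, (4.1) now shows that the convolution of $p$ with $\operatorname{sh}_\kappa(y)^{b-1}e^{-cy}dy$ is a multiple of $r=p*\nu$. (When $b=1$, $\kappa$ plays no role.) The multiple is finite because both factors are locally integrable on $[0,\infty)$. By Titchmarsh's theorem, $\nu(dy)\propto\operatorname{sh}_\kappa(y)^{b-1}e^{-cy}dy$. We are in case (1) if $b=1$, and in case (2) otherwise.

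### 4.4. The case where $\Phi$ is unbounded

Throughout this subsection, $\Phi(\infty)=\infty$.

**Lemma 4.5.** *After an affine change, $f(x)=x^{-\beta}$ on $(0,\infty)$ for some $\beta>0$. With $\alpha=\beta/(1+\beta)$, we then have $\lambda\Phi'\sim\alpha\Phi$ and $\varphi'=o(\Phi')$.*

**Proof.** By (3.6), $\lambda\varphi'/\Phi$ and $\lambda\Phi'/\Phi$ have limits $\alpha_0$ and $\alpha\ge0$, and $(\alpha_0+\alpha u)G'=G$ on $I$.

If $\alpha=0$, then $G$ is an exponential function. By (3.7), $f$ is an affine function of $\log x$ on $(0,s_0)$. Hence $s_0=\infty$ and $I=\mathbb R$. This is impossible, because $m_1=\varphi'+u\Phi'\ge0$ on $I$ and $\Phi'\not\equiv0$.

So $\alpha>0$ and $G=C(\alpha_0+\alpha u)^{1/\alpha}$. By (3.7), $\alpha<1$, and $f$ is an affine function of $x^{-\beta}$ on $(0,s_0)$, with $\beta=\alpha/(1-\alpha)$. Again $s_0=\infty$. Once $f=x^{-\beta}$, the equation for $G$ gives $\alpha_0=0$. ∎

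**Lemma 4.6.** *There are constants $\mu,\tilde\mu,\lambda_0,\lambda_1,c$ such that*
$$p(x)\propto x^{\mu-1}e^{-\lambda_0x^{-\beta}-cx},\qquad r(x)\propto x^{\tilde\mu-1}e^{-\lambda_1x^{-\beta}-cx}.$$

**Proof.** We have $I=(0,\infty)$ and $G=\beta u^q$, where $q=1/\alpha>1$. Also $\Phi=\lambda^{\alpha+o(1)}$, $\Phi'=\lambda^{\alpha-1+o(1)}$ and $\varphi=o(\Phi)$.

By Lemma 3.2, both $\varphi$ and $\Phi$ have non-negative real part in the right half-plane. Carathéodory's inequality in the disc with centre $\lambda$ and radius $\lambda$ gives
$$|\varphi^{(i)}(\lambda)|\le2\,i!\,\lambda^{-i}\varphi(\lambda),\qquad|\Phi^{(i)}(\lambda)|\le2\,i!\,\lambda^{-i}\Phi(\lambda).\tag{4.10}$$
So $m_n=O((\Phi/\lambda)^n)$, and we may fix $N$ such that $\lambda m_{N+1}=O(1/\lambda)$.

Let $m_{n,j}$ be the coefficient of $u^{n-j}$ in $m_n$. Then (3.5) becomes
$$\Delta(u)+\sum_{j=0}^Nh_j(\lambda)u^{q-j}=\bigl(uA'(u)+o(1)\bigr)\Phi'(\lambda),\qquad u\in I_0,\tag{4.11}$$
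where $h_0$ depends only on $\lambda$, and
$$h_j=-\beta\lambda\sum_{n=j}^N\binom qn m_{n,j},\qquad j\ge1 .$$
The right side of (4.11) tends to $0$, and the powers $u^{q-j}$ are linearly independent on $I_0$. Hence every $h_j$ converges.

We have $m_{n,1}=n\varphi'\Phi'^{\,n-1}-\binom n2\Phi''\Phi'^{\,n-2}$. By (4.10),
$$h_1=-\beta q\,\lambda\varphi'\,(1+o(1))+o(1).$$
Thus $\lambda\varphi'$ is bounded and $\varphi=O(\log\lambda)$.

Now write $m_n$ as the sum, over the partitions of $\{1,\dots,n\}$, of products of cumulants. A block of size $i$ contributes one of two factors, up to sign:

- $u\Phi^{(i)}$, which lowers the degree in $u$ by $i-1$ and has a coefficient $O(\lambda^{1-i})$;
- $\varphi^{(i)}$, which lowers the degree by $i$ and is $O(\lambda^{-i}\log\lambda)$.

Hence $m_{n,j}=O(\lambda^{-j}\log^j\lambda)$. For $j\ge2$, this gives $h_j=O(\lambda^{-1}\log^2\lambda)=o(\Phi')$.

The terms with $j\ge2$ can therefore be dropped from (4.11). Letting $\lambda\to\infty$ shows that $\Delta$ lies in the span of $u^q$ and $u^{q-1}$. Dividing by $\Phi'$ then shows the same for $uA'$. Thus $A$ and $A+\Delta$ are combinations of $u^q$, $u^{q-1}$ and $1$, with the same constant term. Since $u^q=x^{-\beta-1}$ and $u^{q-1}=1/x$ for $u=f(x)$, integration gives the lemma. ∎

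**End of the proof of Theorem 2.2.** For $t>0$, put
$$Z_\mu(t)=\int_0^\infty x^{\mu-1}e^{-x^{-\beta}-tx}dx,\qquad L(t)=\int e^{(c-t)y}\nu(dy).$$
For large $\lambda$, let $\sigma=(\lambda+\lambda_0)^{1/\beta}$ and $\tau=(\lambda+\Phi(\lambda)+\lambda_1)^{1/\beta}$. By (3.1), $r_\lambda=e^{-\varphi-(\lambda+\Phi)f}\,r$ almost everywhere. Multiplying by $e^{(c-t)s}$ and integrating, we get
$$Z_\mu(\sigma t)\,L(t)=C(\lambda)\,Z_{\tilde\mu}(\tau t).\tag{4.12}$$
In particular, $L$ is finite.

Put $\zeta_\mu=(t\,d/dt)^2\log Z_\mu$. Taking logarithms in (4.12), and differentiating in $\log t$ and in $\log\sigma$, we find
$$\zeta_\mu(\sigma t)=\frac{d\log\tau}{d\log\sigma}\,\zeta_{\tilde\mu}(\tau t).$$
The ratio $\tau/\sigma$ tends to $1$ and is eventually greater than $1$, so it ranges over an interval. Thus the dilates of the analytic function $\zeta_{\tilde\mu}$ by all factors in an interval are proportional to $\zeta_\mu$. Both functions are therefore multiples of a power of $t$.

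Laplace's method gives $\log Z_\mu(t)\sim-c_1t^\alpha$ as $t\to\infty$, with $c_1>0$. So the power is $t^\alpha$, and
$$Z_\mu(t)=Ct^{c_2}e^{-c_1t^\alpha}$$
for some $c_2$. Taking Mellin transforms in $t$ gives, first for large $\operatorname{Re}z$ and then for all $z$ by continuation,
$$\frac1\beta\,\Gamma(z)\,\Gamma\Bigl(\frac{z-\mu}\beta\Bigr)=\frac C\alpha\,c_1^{-(z+c_2)/\alpha}\,\Gamma\Bigl(\frac{z+c_2}\alpha\Bigr).$$

The poles on the right are simple and form a progression with step $\alpha$. This progression is therefore the disjoint union of $\{0,-1,-2,\dots\}$ and $\{\mu,\mu-\beta,\mu-2\beta,\dots\}$. So $1/\alpha=1+1/\beta$ and $\beta/\alpha=1+\beta$ are both integers. Hence $\beta=1$, $\alpha=\frac12$ and $\mu=\pm\frac12$. The same argument gives $\tilde\mu=\pm\frac12$.

By (4.2) and (4.12),
$$L(t)=Ct^{-(\tilde\mu-\mu)/2}e^{-2\sqrt{at}},\qquad\text{where }\sqrt a=\sqrt\tau-\sqrt\sigma>0.$$
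As $L$ is non-increasing on $(0,\infty)$, the value $\tilde\mu-\mu=-1$ is excluded. Formula (4.2) then identifies $\nu$ as in case (3), with $\mu'=\tilde\mu-\mu-\frac12$. ∎

## 5. Proof of Theorem 2.6

We may assume that $\Lambda$ is a disc centred at $0$. Let $X\sim P_0$, $Y\sim\nu$ and $S=X+Y$ as before. Suppose that $(P_\lambda*\nu)$ is exponential of order at most $n$, and put
$$R_s(\lambda)=\log E[e^{-\lambda_1T_1(X)-\lambda_2T_2(X)}\mid S=s].$$
There is a set $D$ of full measure such that the matrix $(R_s(\lambda))$, indexed by $s\in D$ and by rational $\lambda\in\Lambda$, has rank at most $n+1$. Given $s_1,\dots,s_{n+3}$ in $D\cap(0,\varepsilon_0]$, we can therefore find $c_i$, not all zero, such that $\sum c_i=0$ and $\sum c_iR_{s_i}=0$ on $\Lambda$.

If $\lambda_1T_1+\lambda_2T_2$ is bounded below near $0$, the last relation extends analytically along the ray $\{t\lambda:t>0\}$. Divide it by $t$ and let $t\to\infty$. Given $S=s_i$, the support of $X$ is $[0,s_i]$. We obtain
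$$\sum_ic_i\inf_{(0,s_i]}h=0\tag{5.1}$$
for every $h$ in $\mathcal E=\operatorname{span}(1,T_1,T_2)$ that is bounded below near $0$. We now construct points for which this is impossible.

By the assumption on zeros, the ratio of two non-zero elements of $\mathcal E$ has a limit in $[-\infty,\infty]$ at $0$. Hence $\mathcal E$ has a basis $1,h_1,h_2$ whose elements have three different orders of growth at $0$. We may assume that $h_2=o(h_1)$, and that $h_1,h_2>0$ on $(0,\varepsilon]$ for some $\varepsilon\le\varepsilon_0$. For $t>0$, set
$$h=\begin{cases}th_1-h_2&\text{if }h_2(0_+)=\infty,\\ th_1+h_2&\text{if }h_1(0_+)=\infty\text{ and }h_2(0_+)=0,\\ h_2-th_1&\text{if }h_1(0_+)=0.\end{cases}$$
In each case, for a given $s\in(0,\varepsilon]$ and $t$ small enough,
$$-\infty<\inf_{(0,\varepsilon]}h=\inf_{(0,s]}h<h(0_+).$$
Add a constant to $h$ so that this infimum is $0$. Then $\inf_{(0,s']}h$ is zero for $s\le s'\le\varepsilon$, and positive for all small $s'$.

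Starting from $H_1=1$, we can thus choose inductively points $\varepsilon\ge s_1>\dots>s_{n+3}$ in $D$ and functions $H_j\in\mathcal E$ such that $\inf_{(0,s_i]}H_j$ is zero for $i<j$ and positive for $i=j$. This matrix of infima is triangular and invertible, which contradicts (5.1). ∎

## Appendix

**Proof of Theorem 3.3.** Fix a compact interval $K\subset(0,s_0)$. Choose $\delta\in(0,\min K)$ such that $f(s-\delta)-f(s)\le1$ on $K$. This difference is also bounded below on $K$ by a positive constant. Define the smooth function
$$h_\lambda(s)=\log\int_{[0,\delta]}p(s-y)e^{-\lambda f(s-y)}\nu(dy)+\varphi(\lambda)+(\lambda+\Phi(\lambda))f(s).$$
For $s\in K\cap D$, let $u=f(s)$ and let $B$ be the event $\{V\le f(s-\delta)-f(s)\}$. By (3.1) and (3.4), there is $\eta>0$ such that, uniformly on $K\cap D$,
$$h_\lambda(s)=\log r(s)+\log P_{\lambda,u}(B)=\log r(s)+O(e^{-3\eta\lambda}).$$

By continuity, $\|h_\lambda-h_{\lambda'}\|=O(e^{-3\eta\lambda})$ for $\lambda\le\lambda'\le\lambda+1$, where $\|\cdot\|$ is the supremum norm on $K$. Differentiation under the integral gives $\|h_\lambda''\|=O(\lambda^2)$. Landau's inequality $\|h'\|^2\le C\|h\|(\|h\|+\|h''\|)$ then gives
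$$\|h_\lambda'-h_{\lambda'}'\|=O(e^{-\eta\lambda}).$$
So $h_\lambda$ converges in $C^1(K)$, with error $O(e^{-\eta\lambda})$, to a function that equals $\log r$ on $K\cap D$. This proves the first assertion.

For $s\in K\cap D$, differentiation under the integral also gives
$$h_\lambda'(s)=E_{\lambda,u}\bigl[(\lambda G+A)(u+V)\mid B\bigr]-(\lambda+\Phi(\lambda))G(u).$$
The left side is $A(u)+\Delta(u)+O(e^{-\eta\lambda})$. Since $B\subset\{V\le1\}$ and $P_{\lambda,u}(B^c)=O(e^{-3\eta\lambda})$, we get
$$E_{\lambda,u}\bigl[(\lambda G+A)(u+V)\mathbf 1_{V\le1}\bigr]=(\lambda G+A)(u)+\Phi(\lambda)G(u)+\Delta(u)+O(e^{-\eta\lambda}).$$
Finally, for $\lambda\ge1$ and all $v\ge0$, the function $(\lambda G+A)(u+v)\mathbf 1_{v\le1}$ differs from its Taylor polynomial of degree $N$ at $v=0$ by at most $C\lambda v^{N+1}$. Taking expectations gives (3.5). ∎
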